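\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\real}{\mathbb{R}}
\newcommand{\Prob}{\operatorname{Prob}}
\newcommand{\Per}{\operatorname{Per}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Hone}{\mathcal{H}^1}
\newcommand{\cQ}{\mathcal{Q}}

\title{A perimeter law for regional source localization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A planar field is divided into regions, and $N$ sensors, each with one noisy reading of received power, must name the region that holds a source. We ask where the sensors and the regions should be. For a given partition and any fixed noise level, we prove that the least probability of error is asymptotic to $\kappa L^2/(AN)$, where $L$ is the length of the borders, $A$ is the area of the field, and $\kappa$ depends only on the channel. The rate $1/N$ is attainable if and only if $L$ is finite. Optimal sensors gather on the borders and spread uniformly along them. When regions of prescribed areas are optimized too, they approach partitions of least perimeter. Small groups of neighboring sensors that report one bit each come arbitrarily close to the performance of all-to-all communication. Finally, we determine the optimal error up to constant factors for every number of sensors and of equal-area regions.
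\end{abstract}

\section{Introduction}

\subsection{Problem description and motivation}
In many uses of a sensor network it is enough to know which room, sector or cell a transmitter is in. Dandach and Bullo \cite{DB09} called this task regional source localization. A field $C$ is divided into regions $W_1,\dots,W_M$, sensors measure received signal strength (RSS) under log-normal shadowing, and the maximum a posteriori (MAP) rule selects a region. They studied this rule for a given network as the noise vanishes. They closed with the design problem: find the sensor positions and the regions that make the probability of error smallest.

We address this problem for large networks at a fixed noise level. We drop the convention of one sensor per region and let the number $N$ of sensors vary independently of $M$. It then turns out that finding a region is much cheaper than finding a position. A sensor is very informative about a nearby source, and precision is needed only near the borders. A well designed network is a fence, and its error is governed by the length of the fence.

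\subsection{Literature review}
Besides their convergence results, the authors of \cite{DB09} observed that one sensor can identify the region when the circle around it through the source lies in a single region. All our constructions start from a quantitative form of that observation. Sequential versions of their algorithms appear in \cite{DB13}.

The closest work on placement is that of Brighente et al.\ \cite{BFC}, who treat two regions under the name of in-region location verification and optimize the receiver positions numerically. Malik, Martins and Swami \cite{MMS} minimize a MAP error in a model with finitely many sites and binary sensors. For the estimation of a position, placements are usually chosen by optimizing the Fisher information at a nominal source \cite{MB,ADMM}. Hu et al.\ \cite{Hu} give an efficient RSS estimator, with accuracy of order $N^{-1/2}$, for sensors separated from the source. For sensors scattered around the source, the mean Fisher information carries an additional logarithmic factor \cite{WCC}. We know of no earlier result that identifies the optimal rate, or the limiting optimal placement, for a given partition.

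Our limit theorems resemble Zador's theorem in quantization \cite{GL}, and their proofs follow the general pattern of $\Gamma$-convergence \cite{Braides}, including De Giorgi's averaging over cuts and the blow-up method of Fonseca and M\"uller \cite{FM}. The difficulty is that the MAP error is not a local quantity, since every sensor hears the source wherever it is. To overcome this we adapt Whitney's covering, Cartan's lemma \cite{Levin}, and the comparison of linear Gaussian experiments \cite{HT}.

\subsection{Contributions}
First, we prove that for every measurable partition, with border length $L\in(0,\infty]$,
\[
 N\cdot(\text{least probability of error with $N$ sensors})\longrightarrow \kappa L^2/A .
\]
When $L$ is finite, every asymptotically optimal placement converges to the uniform distribution on the borders (Theorem~\ref{T-fixed}). Second, we solve the joint design problem asymptotically for any fixed number of regions with prescribed areas. The same law holds with a constant $\kappa_*\le\kappa$, and the optimal regions approach those of least total border length (Theorem~\ref{T-joint}). In both problems limited communication loses nothing to first order. Third, for $M$ regions of equal area we show that the optimal error has the order of
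\[
 \min\Big\{1,\ \frac MN,\ \sqrt{\frac{M}{N\ln M}}\Big\}
\]
uniformly in $M$ and $N$ (Theorem~\ref{T-all}). The constants $\kappa$ and $\kappa_*$ are given by variational formulas. We do not evaluate them in closed form.

\subsection{Paper organization}
Section~\ref{S-form} describes the model. Section~\ref{S-prelim} develops the statistical tools. Section~\ref{S-alg} builds the limited communication algorithm, and Section~\ref{S-conv} proves the matching lower bounds and the three theorems. Section~\ref{S-conc} lists open questions. A covering lemma is proved in the appendix.

\section{Problem formulation}\label{S-form}

Let $C\subset\real^2$ be a bounded connected open set with Lipschitz boundary and area $A$. The source $s$ is uniformly distributed on $C$. A \emph{partition} is a measurable labeling $u:C\to\{1,\dots,M\}$, with regions $W_j=\{u=j\}$. A \emph{placement} $X$ is a finite list of $\#X$ points of the plane, with repetitions allowed. We write $|\cdot|$ for area, $\Hone$ for length, $B(c,r)$ for an open disc, and $O^r$ for the open $r$-neighborhood of a set $O$. Sets of zero area are ignored.

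\subsection{Measurements and probability of error}
The sensor at $x_i$ observes $\ln P_{r_i}=\ln P_1-\beta\ln\|s-x_i\|+n_i$. Here $P_1$ and $\beta>2$ are known, and the $n_i$ are independent centered Gaussians of variance $\sigma^2>0$. Equivalently, it observes
\begin{equation}\label{E-model}
 Z_i=\ln\|s-x_i\|+a\,\xi_i,\qquad a=\sigma/\beta,
\end{equation}
with independent standard Gaussians $\xi_i$. Unless stated otherwise, $K$ denotes a positive constant that depends only on $a$ and may change from line to line. We use repeatedly that two Gaussian vectors with covariance $a^2I$ and means $m,m'$ have total variation distance at most $\|m-m'\|/a$.

For a labeling $u$ of a bounded set $D$, define
\[
 e(X,u,D)=\inf_\delta\int_D\Prob_s\big[\delta(Z)\ne u(s)\big]\,ds ,
\]
where $\delta$ ranges over all decision rules, possibly randomized. The MAP rule attains the infimum. Its probability of error on $C$ is $P_e(X,u)=e(X,u,C)/A$.

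The following properties are immediate. The quantity $e$ does not increase when sensors are added or labels are merged. It is superadditive over disjoint sets $D$. Changing $u$ on a set of area $b$ changes $e$ by at most $b$. A similarity of ratio $\rho$, applied to $X$, $u$ and $D$, adds a constant to all readings and so multiplies $e$ by $\rho^2$.

\begin{remark}[The regularized model]\label{R-d0}
Equation \eqref{E-model} is the classical path loss model. In \cite{DB09} the mean of $Z_i$ is replaced by $\beta^{-1}\ln(d_0+\|s-x_i\|^\beta)$. The difference is $\beta^{-1}\ln(1+d_0\|s-x_i\|^{-\beta})$, whose integral over $s\in\real^2$ is a finite multiple of $d_0^{2/\beta}$, because $\beta>2$. By the total variation bound, the error of every rule changes by $O(Nd_0^{2/\beta})$, uniformly in the design. Theorems~\ref{T-fixed} and~\ref{T-joint} therefore hold for that model too, with the same constants, provided $Nd_0^{1/\beta}\to0$. This says that the near field of a sensor is small compared with the spacing along the fence.
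\end{remark}

\subsection{Borders}
For an open set $D$ put $L(u;D)=\frac12\sum_j\Per(\{u=j\};D)$, where $\Per$ is the perimeter in the sense of De Giorgi, and let $L(u)=L(u;C)$. If $L(u)<\infty$, the \emph{border} $\Gamma$ is the union of the reduced boundaries of the regions inside $C$, and $L(u)=\Hone(\Gamma)$. For piecewise smooth regions these are the usual border and its length. The perimeter measure of a set $S$ is denoted by $\mu_S$. We use four standard facts \cite[Chapters 2--4]{AFP}.
\begin{enumerate}
\item[(G1)] Let $D$ be bounded and $M$ fixed. If $\limsup_k L(u_k;D')\le b$ for every open $D'$ with closure in $D$, then a subsequence of $u_k$ converges in measure to some $u$ with $L(u;D)\le b$.
\item[(G2)] If $D$ is a square or a rectangle with sides in ratio $2:1$, then $\min\{|S\cap D|,|D\setminus S|\}^{1/2}\le K\Per(S;D)$. The same holds for $D=C$, with a constant depending on $C$.
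\item[(G3)] Let $L(u)<\infty$. Up to a set of zero length, $\Gamma$ is covered by countably many compact arcs, each a rotated graph of a $C^1$ function. Consider the magnifications about $\Hone$-almost any point of $\Gamma$ on such an arc. Those of $u$ converge locally in measure to a labeling with two distinct labels separated by the tangent line. Those of the length measure on $\Gamma$ converge weakly to the length measure on that line.
\item[(G4)] Let $L(u)<\infty$. Then $W_j=C\cap S_j$ for a bounded set $S_j$ of finite perimeter with $\mu_{S_j}(\partial C)=0$. Inside $C$, the measure $\sum_j\mu_{S_j}$ is twice the length measure on $\Gamma$.
\end{enumerate}
The set $S_j$ in (G4) is a level set of the $BV$ extension of the indicator of $W_j$ given by \cite[Proposition 3.21]{AFP}.

\subsection{A price for sensors}
It is convenient to charge for sensors instead of fixing their number. Given a length $\eps>0$, a \emph{scheme} $(X,\delta)$ for $u$ on $D$ has \emph{cost}
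\[
 \eps\,\#X+\frac1\eps\int_D\Prob_s[\delta(Z)\neq u(s)]\,ds .
\]
The infimum of the costs is
\[
 \Phi_\eps(u,D)=\inf_X\big(\eps\,\#X+e(X,u,D)/\eps\big).
\]
A similarity of ratio $\rho$, with $\eps$ replaced by $\rho\eps$, multiplies costs by $\rho$.

A \emph{test} is a placement with a rule that must answer yes on one specified set and no on another. Elsewhere either answer is allowed. The test \emph{fails} if it violates this specification. Its cost is $\eps\#X+\eps^{-1}\int_{\real^2}\Prob_s[\text{failure}]\,ds$. When we combine tests and schemes, each has its own sensors, and we add their costs using the union bound.

\section{Preliminary properties of regional localization with many sensors}\label{S-prelim}

We establish three facts. Away from the borders, decisions are almost free. Near a border, distant sensors are almost useless. Finally, a small error is possible only if the borders are short.

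\subsection{Tests based on single sites}

\begin{lemma}[Disc test]\label{L-disc}
Let $r\ge\eps$. There is a test that must answer yes on $B(c,r)$ and no outside $B(c,2r)$, uses at most $K\ln(2r/\eps)$ sensors, all placed at $c$, and satisfies $\int_{\real^2}\Prob_s[\mathrm{failure}]\,ds\le\eps^2$.
\end{lemma}
\begin{proof}
Use $m$ sensors, and answer yes if their average reading is below $\ln(\sqrt2r)$. Wherever an answer is prescribed, $w=|\ln(\|s-c\|/(\sqrt2r))|$ is at least $w_0=\frac12\ln2$. The failure probability is then at most $\exp(-mw^2/(2a^2))\le\exp(-bw)$, where $b=mw_0/(2a^2)$. For $b\ge3$ its integral is at most
\[
 \pi r^2\exp(-bw_0)+4\pi r^2\int_{w_0}^\infty\exp((2-b)w)\,dw\le9\pi r^2\exp(-bw_0).
\]
Choose the least $m$ for which $b\ge3$ and this bound is at most $\eps^2$.
\end{proof}

For $R\ge1$ put $\omega(R)=\ln(2R)/R$. The \emph{depth} of a point in a set is its distance from the complement.

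\begin{lemma}[Test for the inside of a curve]\label{L-curve}
Let $U$ be the inside of a Jordan curve of length $l$, and let $R\ge1$. There is a test of cost at most $Kl\,\omega(R)$ that must answer no outside $U$ and yes at depth at least $2R\eps$ in $U$.
\end{lemma}
\begin{proof}
For each $r=2^kR\eps$, $k\ge0$, choose a maximal $r$-separated set of centers among the points with depth in $[2r,4r)$. The discs $B(c,r)$ cover these points, and $B(c,2r)\subset U$. If there is any center, then $l\ge r$, so the $5r$-neighborhood of the curve has area at most $Krl$. Hence there are at most $Kl/r$ centers. Run a disc test at each center, and answer yes if any of them does. The cost is at most
\[
 \sum_{k\ge0}\frac{Kl}{2^kR\eps}\,\eps\ln(2^{k+1}R)\le Kl\,\omega(R).\qedhere
\]
\end{proof}

\begin{lemma}[Coarse test]\label{L-coarse}
Let $S$ be bounded with finite perimeter, and let $R\ge1$. There are a set $B$ and a test of cost at most $K\Per(S)\,\omega(R)$ that must answer yes on $S\setminus B$ and no outside $S\cup B$. For every measurable $O$,
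\begin{equation}\label{E-except}
 |B\cap O|\le KR\eps\,\mu_S(O^{4R\eps}).
\end{equation}
\end{lemma}
\begin{proof}
Take a square grid of side $r=R\eps$. Let $S'$ be the union of the squares that are more than half filled by $S$. By (G2), $|(S\triangle S')\cap q|\le Kr\mu_S(q)$ for each open grid square $q$.

Call a grid edge active if it separates a square of $S'$ from a square outside $S'$. Both $S$ and its complement fill at least a quarter of the open rectangle formed by these two squares. By (G2) this rectangle has $\mu_S$-measure at least $r/K$. The rectangles have bounded overlap, so the active edges have total length at most $K\Per(S)$.

Each grid vertex meets an even number of active edges. They therefore split into edge-disjoint simple closed polygons, and a point belongs to $S'$ exactly when it is inside an odd number of these. Apply Lemma~\ref{L-curve} to each polygon and answer with the parity of the results. Let $B$ be the union of $S\triangle S'$ and the $2r$-neighborhoods of the active edges. Each such neighborhood has area at most $Kr^2$, and if it meets $O$, then the rectangle of its edge lies in $O^{4r}$. A grid square that meets $O$ also lies in $O^{4r}$. Summing gives \eqref{E-except}.
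\end{proof}

Taking $R=1$ and $O=\real^2$, and using one test for each label, we obtain
\begin{equation}\label{E-crude}
 \Phi_\eps(u,D)\le K\sum_j\Per(D\cap\{u=j\};\real^2)\qquad\text{for all }\eps>0.
\end{equation}

\subsection{Distant sensors}
Many distant sensors can locate the source quite accurately, so they cannot simply be discarded. However, their mean readings are harmonic functions of $s$, and this lets a much smaller number of nearby sensors imitate them.

\begin{lemma}[The ring property]\label{L-ring}
Let $X'$ be a placement outside $B(c,8r)$, and let $n\ge3$ be odd with $n\ge48r^2\sum_{x\in X'}\|x-c\|^{-2}$. Place $n$ equally spaced sensors on the circle of radius $4r$ about $c$. There is a randomized transformation of their readings, not depending on $s$, whose law is within total variation distance $K\sqrt n\,2^{-n/2}$ of the law of the readings of $X'$, for every $s\in B(c,2r)$.
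\end{lemma}
\begin{proof}
By similarity assume $c=0$ and $4r=1$, and identify the plane with $\mathbb C$. For $|s|\le\frac12$ and $|x|\ge1$,
\[
 \ln|s-x|=\ln|x|-\sum_{k\ge1}\frac1k\operatorname{Re}(s^kx^{-k}).
\]
Write $n=2m+1$. Let $y(s)\in\real^{2m}$ list the real and imaginary parts of $-s^k/k$ for $1\le k\le m$. The mean reading vectors of the ring and of $X'$ are, respectively,
\[
 Fy(s)+f(s)\qquad\text{and}\qquad(\ln|x|)_{x\in X'}+Gy(s)+f'(s).
\]
Here $F$ and $G$ are fixed matrices, and $f,f'$ collect the terms with $k>m$.

The columns of $F$ are the discrete sines and cosines of frequencies $1,\dots,m$, so $F^TF=\frac n2I$. The points of $X'$ satisfy $|x|\ge2$ and $\sum|x|^{-2}\le n/3$, so
\[
 \|G\|^2\le\sum_{x\in X'}\sum_{k\ge1}|x|^{-2k}\le\frac43\sum_{x\in X'}|x|^{-2}\le\frac n2 .
\]
The remainder at a sensor $x$ is at most $2^{-m}/|x|$ in absolute value. Hence $\|f\|,\|f'\|\le\sqrt n\,2^{-m}$.

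The matrix $H=\frac2nGF^T$ satisfies $HF=G$ and $HH^T=\frac2nGG^T\preceq I$. From the ring readings $Z$ and an independent standard Gaussian vector $\xi'$, form
\[
 (\ln|x|)_{x\in X'}+HZ+a(I-HH^T)^{1/2}\xi'.
\]
This vector is Gaussian with covariance $a^2I$. Its mean differs from the desired one by $Hf-f'$, which has norm at most $2\sqrt n\,2^{-m}$.
\end{proof}

\begin{lemma}[Removal of distant sensors]\label{L-remove}
Let $D$ be a rectangle of length $l$ and height $hl\ge\eps$, where $h\le1$. Let $X$ consist of two placements $X_0$ and $X'$, with $\dist(x,D)\ge8hl$ for $x\in X'$. For every labeling $u$,
\[
 \Phi_\eps(u,D)\le\eps\,\#X_0+\frac{e(X,u,D)}\eps+K\eps hl^2\sum_{x\in X'}\dist(x,D)^{-2}+\frac{K\eps}h\ln\frac{2l}\eps .
\]
\end{lemma}
\begin{proof}
Put $r=hl$, and cover $D$ by at most $K/h$ discs $B(c,r)$ with $c\in D$. Equip each center with a disc test and a ring. We can take the size of each ring to be at most $48r^2\sum_{X'}\dist(x,D)^{-2}+K\ln(2l/\eps)$, while making the distance in Lemma~\ref{L-ring} at most $(\eps/l)^2$.

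Discard $X'$. Select the first center whose disc test answers yes, and imitate the readings of $X'$ from its ring. Feed them, with the readings of $X_0$, to the MAP rule of $(X,u,D)$. If no disc test fails, then a center is selected and $s\in B(c,2r)$. The selection is independent of the other readings. The integrated error is therefore at most $e(X,u,D)+K\eps^2/h+|D|(\eps/l)^2$. Counting the sensors finishes the proof.
\end{proof}

\subsection{Small error forces short borders}
The next proof uses a dyadic form of Cartan's lemma to enclose the places where sensors are crowded.

\begin{lemma}[Regularization]\label{L-reg}
There is $\theta\in(0,1)$, depending only on $a$, with the following property. Let $D$ be the interior of a finite union of closed squares of a grid of side $\eps$. Let $r=2^k\eps$ with $k\ge0$ an integer, and let $n$ be the number of sensors of $X$ in $D^r$. Suppose that
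\begin{equation}\label{E-far}
 \sum_{x\in X:\ \|x-s\|\ge r}\|x-s\|^{-2}\le\theta/\eps^2\qquad\text{for all }s\in D.
\end{equation}
Then for every labeling $u$ there is a labeling $v$ such that, with $e=e(X,u,D)$,
\[
 |D\cap\{u\ne v\}|\le K(e+\eps rn),\qquad L(v;D)\le K(e/\eps+\eps n).
\]
The constants do not depend on the number of labels.
\end{lemma}
\begin{proof}
Consider the half-open dyadic squares of sides $t=\eps,2\eps,\dots,r$ built on the grid. Call such a square heavy if it contains at least $\theta t/\eps$ of the $n$ sensors. The maximal heavy squares are disjoint, so their sides sum to at most $\eps n/\theta$. Let $B$ be the union of their closed concentric triples. It contains the triple of every heavy square. Its area is at most $9r\eps n/\theta$, and its perimeter is at most $12\eps n/\theta$.

Let $s\in D\setminus B$. For each $t$, none of the nine squares of side $t$ around $s$ is heavy. Thus $B(s,t)$ contains fewer than $9\theta t/\eps$ sensors. It contains none when $t=\eps$, because $\theta<1$. With \eqref{E-far} this gives
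\[
 \sum_{x\in X}\|x-s\|^{-2}\le\sum_{i\ge1}\frac{9\theta\,2^i}{(2^{i-1}\eps)^2}+\frac\theta{\eps^2}=\frac{37\theta}{\eps^2}.
\]
Call a grid square of $D$ good if it is not contained in $B$. The gradient of $\ln\|s-x\|$ has norm $\|s-x\|^{-1}$. Integrating along a segment of length at most $3\eps$, we see that two sources in one good square, or in two good squares with a common edge, produce laws within total variation distance $3\sqrt{37\theta}/a$. Choose $\theta$ so that this is at most $0.1$.

For a good square $q$, let $\pi_q$ be the law of the MAP decision when the source is at the center of $q$. On $q$ let $v$ be a most likely label under $\pi_q$, and on $B$ let $v=1$. If $s\in q$ and $u(s)\ne v(q)$, then $\pi_q(u(s))\le0.5$, so the error probability at $s$ is at least $0.4$. Together with the area of $B$, this gives the first inequality.

If $q$ and $q'$ are adjacent good squares and $v(q)\ne v(q')$, then $\max\pi_q=\pi_q(v(q))\le\pi_{q'}(v(q))+0.1\le0.6$. The error probability is then at least $0.3$ throughout $q$. There are at most $e/(0.3\eps^2)$ such squares $q$. Adding their perimeters to that of $B$ gives the second inequality.
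\end{proof}

\begin{lemma}[Compactness]\label{L-compact}
Let $D$ be bounded and open, and let $M$ be fixed. Suppose that $\Phi_\eps(u_\eps,D)<b$ along a sequence $\eps\to0$. Then a subsequence of $u_\eps$ converges in measure to a labeling $u$ with $L(u;D)\le Kb$.
\end{lemma}
\begin{proof}
Choose placements with $\#X\le b/\eps$ and $e\le b\eps$. Apply Lemma~\ref{L-reg} to the union of the grid squares contained in $D$, with $\eps^{1/3}\le r<2\eps^{1/3}$. The sum in \eqref{E-far} is at most $b\eps^{-5/3}$, so \eqref{E-far} holds for small $\eps$. The resulting labelings have border length at most $Kb$, and differ from $u_\eps$ on an area at most $Kb(\eps+r)\to0$. Now use (G1).
\end{proof}

\section{Decision making algorithm with limited information}\label{S-alg}

We first define the cost of guarding a unit length of straight border. We then show how to guard any border at the same cost per unit length.

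\subsection{A straight border}
For $0<h\le1$ let $\Pi_h=(-\frac12,\frac12)\times(-\frac h2,\frac h2)$. Let $u_0$ equal $1$ on its lower half and $2$ on its upper half.

\begin{definition}[Line costs]
Put
\[
 \gamma=\inf_h\ \liminf_{\tau\to0}\Phi_\tau(u_0,\Pi_h),\qquad
 \gamma_*=\inf\ \liminf_{k\to\infty}\Phi_{\tau_k}(v_k,\Pi_h).
\]
The second infimum is over $h$, sequences $\tau_k\to0$, and labelings $v_k:\Pi_h\to\{1,2\}$ that converge in measure to $u_0$. Finally put $\kappa=\gamma^2/4$ and $\kappa_*=\gamma_*^2/4$.
\end{definition}

These numbers depend only on $a=\sigma/\beta$. The second allows the border to be corrugated on a small scale to suit the sensors. Inequality \eqref{E-crude} shows that $\gamma<\infty$. Since $L(u_0;\Pi_h)=1$, Lemma~\ref{L-compact} shows that $\gamma_*\ge1/K$. Thus $0<\kappa_*\le\kappa<\infty$.

\subsection{A general border}
The following lemma says that most of a border can be covered by small squares in which it looks straight. Its proof is in the appendix.

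\begin{lemma}[Covering by flat squares]\label{L-cover}
Let $L(u)<\infty$ and $\eta>0$. There are a number $\Lambda$ and, for all small $\rho$, a finite family $\cQ_\rho$ of disjoint open squares of side $\rho$ in $C$, as follows. Each $Q\in\cQ_\rho$ has a distinguished midline and a labeling $u_Q$ that takes two distinct constant values on the two sides of it. As $\rho\to0$, uniformly in $Q$:
\begin{enumerate}
\item[(a)] $|Q\cap\{u\ne u_Q\}|\le\alpha(\rho)\rho^2$, where $\alpha(\rho)\to0$;
\item[(b)] for fixed $b_1,b_2\in(0,1]$, the concentric rectangle of length $b_1\rho$ along the midline and of height $b_2\rho$ contains a length $(b_1+o(1))\rho$ of $\Gamma$;
\item[(c)] the part of $\Gamma$ outside the squares has length at most $\eta$;
\item[(d)] a disc of radius $t\ge\rho$ meets at most $\Lambda t/\rho$ of the squares.
\end{enumerate}
In particular, $\rho\,\#\cQ_\rho\le L(u)+o(1)$.
\end{lemma}

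Fix $u$ with $L(u)<\infty$, and let $g$ be either $\gamma$ or $\gamma_*$. The network depends on two parameters, $R\ge1$ and $0<\eta<1/4$.

By the definition of $g$, there are $h$, $\tau$, a labeling $v$ of $\Pi_h$, and a scheme for $v$ whose cost at scale $\tau$ is at most $g+\eta$, such that
\begin{equation}\label{E-choice}
 12R\tau\le\eta h,\qquad|\{v\ne u_0\}|\le h\eta^2/(4R).
\end{equation}
When working with $\gamma$ we take $v=u_0$. For $b\in[1-\eta,1]$ consider the points of $b\Pi_h$ of depth less than $2R\tau$. A given point belongs to this collar for a set of $b$ of measure at most $4R\tau/h$. By averaging and \eqref{E-choice}, we can fix $b$ so that the collar contains an area at most $\eta\tau$ of $\{v\ne u_0\}$.

Given a small $\eps$, put $\rho=\eps/\tau$. For each $Q\in\cQ_\rho$, map the unit square onto $Q$ by a similarity, renaming the labels so that $u_0$ corresponds to $u_Q$. Let $Q'$ and $v_Q$ be the images of $b\Pi_h$ and $v$. The network has three parts:
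\begin{itemize}
\item the \emph{border rule} of each $Q'$, which is the image of the scheme for $v$;
\item the \emph{gate} of each $Q'$, which is the test of Lemma~\ref{L-curve} for $Q'$ with parameter $R$;
\item the \emph{coarse tests} of Lemma~\ref{L-coarse}, with parameter $R$, for the sets $S_j$ of (G4).
\end{itemize}

\noindent\rule{\linewidth}{0.4pt}\\
\textbf{Algorithm \#1:} \emph{Limited communication along the borders}\\
\textbf{Network:} one group of sensors for each border rule, and one for each disc test
\begin{enumerate}
\item Each group pools its own readings and reports its binary answer.
\item The gates and coarse tests are evaluated from these bits.
\item If some gate answers yes, \textbf{return} the label given by the border rule of the first such $Q'$.
\item Otherwise \textbf{return} the first $j$ whose coarse test answers yes, or $1$ if there is none.
\end{enumerate}
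\noindent\rule{\linewidth}{0.4pt}

\medskip
We call a family of schemes \emph{local} if its sensors split into groups of diameter $O(\eps)$ and size $O(\ln(1/\eps))$, and the decision depends on one bit from each group. Algorithm~\#1 is local, since every border rule is a copy of one fixed finite scheme.

\begin{lemma}[Cost of the algorithm]\label{L-upper}
Let $L=L(u)<\infty$ and $\lambda>0$. For all small $\eps$:
\begin{enumerate}
\item[(i)] there is a local scheme for $u$ on $C$ of cost at most $\gamma L+\lambda$;
\item[(ii)] there are a partition $u_\eps$ whose regions have the same areas as those of $u$, and a local scheme for $u_\eps$ on $C$ of cost at most $\gamma_*L+\lambda$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $w_\eps$ equal $v_Q$ on each $Q'$ and $u$ elsewhere. We bound the cost of Algorithm~\#1 as a scheme for $w_\eps$. Constants $K_u$ may depend on $a$, $u$ and the sets $S_j$, but not on $R$, $\eta$ or $\eps$.

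The border rules, with their errors counted on their own rectangles, cost at most $(g+\eta)\rho\,\#\cQ_\rho\le(g+\eta)L+o(1)$. The gates and coarse tests cost at most $K_u\omega(R)$.

Suppose that no test fails. If a gate answers yes, the source lies in that rectangle, and any error has already been counted. Otherwise the source lies in the set $O$ of points of $C$ that do not have depth at least $2R\eps$ in any $Q'$. The output is then $u(s)$, unless $s$ lies in the union $B$ of the exceptional sets of the coarse tests. The remaining cost is thus at most
\[
 \big(|O\cap\{w_\eps\ne u\}|+|O\cap B|\big)/\eps .
\]

The first set lies in the collars of the rectangles $Q'$. By the choice of $b$ and Lemma~\ref{L-cover}(a), its area is at most
\[
 \#\cQ_\rho\,(\eta\tau+\alpha(\rho))\rho^2\le(\eta L+o(1))\,\eps .
\]
For the second set, \eqref{E-choice} shows that the copy of $(1-2\eta)\Pi_h$ in $Q$ lies at depth at least $6R\eps$ in $Q'$. It is therefore disjoint from $O^{4R\eps}$. By (b) and (c), $\Hone(\Gamma\cap O^{4R\eps})\le\eta+2\eta L+o(1)$. Moreover $\mu_{S_j}(C^{4R\eps}\setminus C)\to\mu_{S_j}(\partial C)=0$. By \eqref{E-except}, $|O\cap B|\le(K_uR\eta+o(1))\eps$.

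The total cost is at most $gL+K_u(\omega(R)+R\eta)+o(1)$. Choosing $R$ large and then $\eta$ small makes it at most $gL+\lambda/2$ for small $\eps$.

In case (i), $v_Q=u_Q$, so $w_\eps$ differs from $u$ on an area at most $\#\cQ_\rho\,\alpha(\rho)\rho^2=o(\eps)$. The same scheme therefore serves for $u$.

In case (ii), $w_\eps$ differs from $u$ on an area $O(\eps)$, and we must restore the areas. Fix $r>0$. For each region $W_j$ of positive area choose a disc $B(z_j,r)$ that meets it in positive area. For small $\eps$, this disc holds more of $\{w_\eps=j\}$ than the surplus of label $j$. Consider the move that relabels as $k$ the points of label $j$ in $B(z_j,r')$, where $r'\le r$. By continuity in $r'$, one move can exhaust either the surplus of $j$ or the deficit of $k$. So at most $M$ moves restore all areas. With each move, add the test of Lemma~\ref{L-curve} for $B(z_j,r')$, with parameter $1$, and change the output $j$ to $k$ when it answers yes. The test and its undecided annulus of width $2\eps$ add at most $Kr$ to the cost. Choose $r$ with $KMr\le\lambda/2$.
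\end{proof}

\section{Convergence of optimal designs}\label{S-conv}

We now show that no scheme does better, even with all-to-all communication. We let the price of a sensor depend on its position, because varying the price will reveal where optimal sensors lie.

\begin{lemma}[Lower bound]\label{L-lower}
Let $L(u)<\infty$, and let $\psi:\real^2\to[\frac12,2]$ be continuous. Along a sequence $\eps\to0$, let $u_\eps\to u$ in measure and let $\eps\,\#X_\eps$ be bounded. Then
\[
 \liminf\Big(\eps\sum_{x\in X_\eps}\psi(x)+\frac{e(X_\eps,u_\eps,C)}\eps\Big)\ge\gamma_*\int_\Gamma\sqrt\psi\,d\Hone .
\]
If $u_\eps=u$ for all $\eps$, the same holds with $\gamma$ in place of $\gamma_*$.
\end{lemma}
\begin{proof}
Write $g=\gamma_*$ in the first case and $g=\gamma$ in the second. Fix $\eta>0$ and apply Lemma~\ref{L-cover}. Choose $\rho=\rho(\eps)$ with $\rho\to0$ and $\rho/\eps\to\infty$, as follows. In the first case, let $\rho$ tend to zero so slowly that $|\{u_\eps\ne u\}|=o(\rho^2)$. In the second, let $\rho/\eps$ grow so slowly that $\alpha(\rho)\rho/\eps\to0$. This is possible because $T\alpha(T\eps)\to0$ for each fixed $T$.

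Fix $0<\zeta<1/4$, and put $h=\zeta^3$ and $l=(1-2\zeta)\rho$. For $Q\in\cQ_\rho$, let $D_Q$ be the concentric rectangle of length $l$ along the midline and of height $hl$. A sensor outside $Q$ is at distance at least $\zeta\rho\ge8hl$ from $D_Q$. Put $\psi_Q=\inf_Q\psi$ and $\eps_Q=\eps\sqrt{\psi_Q}$. Apply Lemma~\ref{L-remove} at scale $\eps_Q$ and multiply by $\sqrt{\psi_Q}$:
\begin{multline}\label{E-square}
 \sqrt{\psi_Q}\,\Phi_{\eps_Q}(u_\eps,D_Q)\le\eps\sum_{x\in X_\eps\cap Q}\psi(x)+\frac{e(X_\eps,u_\eps,D_Q)}\eps\\
 +K\eps h\rho^2\sum_{x\in X_\eps\setminus Q}\dist(x,D_Q)^{-2}+\frac{K\eps}h\ln\frac\rho\eps .
\end{multline}

Sum over $Q$. The first two terms on the right add up to at most the quantity in the statement. For a fixed sensor $x$, grouping the squares by their distance from $x$ and using (d) gives
\[
 \sum_{Q\not\ni x}\dist(x,D_Q)^{-2}\le\frac\Lambda{(\zeta\rho)^2}+\sum_{i\ge0}\frac{\Lambda2^{i+1}}{(2^i\rho)^2}\le\frac{K\Lambda}{(\zeta\rho)^2}.
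\]
The third terms thus add up to at most $K\Lambda\zeta\,\eps\,\#X_\eps$. There are $O(1/\rho)$ squares, so the last terms add up to $o(1)$.

We claim that $\Phi_{\eps_Q}(u_\eps,D_Q)\ge(g-o(1))\,l$ uniformly in $Q$. In the first case, merge all labels not used by $u_Q$ into one of its two labels, which does not increase $\Phi$, and rescale $D_Q$ to $\Pi_h$. For any choice of squares $Q=Q(\eps)$, the rescaled labelings converge in measure to $u_0$, and $\eps_Q/l\to0$. The claim then follows from the definition of $\gamma_*$. In the second case, replacing $u$ by $u_Q$ changes $\Phi_{\eps_Q}$ by at most $\alpha(\rho)\rho^2/\eps_Q=o(\rho)$, and the claim follows from the definition of $\gamma$.

By (b), (c) and the continuity of $\psi$, we have $\sum_Q\rho\sqrt{\psi_Q}\ge\int_\Gamma\sqrt\psi\,d\Hone-2\eta-o(1)$. The lower limit in the statement is therefore at least
\[
 g(1-2\zeta)\Big(\int_\Gamma\sqrt\psi\,d\Hone-2\eta\Big)-K\Lambda\zeta\sup_\eps\eps\,\#X_\eps .
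\]
Let $\zeta\to0$, and then $\eta\to0$.
\end{proof}

We can now state the two limit theorems. A sequence of designs with $N$ sensors is \emph{asymptotically optimal} if the ratio of its probability of error to the infimum tends to $1$. We say that its sensors \emph{equidistribute on $\Gamma$} if $N^{-1}\sum_i\varphi(x_i)\to\Hone(\Gamma)^{-1}\int_\Gamma\varphi\,d\Hone$ for every bounded continuous $\varphi$.

\begin{theorem}[Perimeter law]\label{T-fixed}
Let $u$ be a measurable partition with $0<L(u)\le\infty$. Then
\[
 \lim_{N\to\infty}N\inf_{\#X=N}P_e(X,u)=\kappa\,\frac{L(u)^2}A .
\]
If $L(u)<\infty$, then moreover:
\begin{enumerate}
\item[(i)] the sensors of every asymptotically optimal sequence equidistribute on $\Gamma$;
\item[(ii)] for each $\lambda>0$ and all large $N$, an error at most $1+\lambda$ times the infimum is achieved by at most $N$ sensors arranged in groups of diameter $O(1/N)$ and size $O(\ln N)$, with each group reporting one bit.
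\end{enumerate}
\end{theorem}

Next fix $M\ge2$ and positive areas $A_1,\dots,A_M$ with sum $A$. Let $\mathcal U$ be the set of partitions with these areas, and let $L_*=\min_{u\in\mathcal U}L(u)$. The minimum is finite, as parallel cuts show. It is attained by (G1) and positive by (G2).

\begin{theorem}[Optimal regions]\label{T-joint}
We have
\[
 \lim_{N\to\infty}N\inf_{\#X=N,\ u\in\mathcal U}P_e(X,u)=\kappa_*\frac{L_*^2}A .
\]
Let $(X_N,u_N)$ be asymptotically optimal. Every subsequence has a further subsequence along which $u_N$ converges in measure to some $u\in\mathcal U$ with $L(u)=L_*$, and the sensors equidistribute on the border of $u$. Statement (ii) of Theorem~\ref{T-fixed} also holds, for suitable partitions in $\mathcal U$.
\end{theorem}

\begin{proof}[Proof of Theorems~\ref{T-fixed} and~\ref{T-joint}]
Suppose that $N\inf_XP_e(X,u)$ is bounded along a subsequence. Then so is $\Phi_{1/N}(u,C)$, and Lemma~\ref{L-compact} gives $L(u)<\infty$. This settles the case $L(u)=\infty$.

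We treat the remaining cases together. For Theorem~\ref{T-fixed}, put $g=\gamma$ and $L=L(u)$, and call only $u$ admissible. For Theorem~\ref{T-joint}, put $g=\gamma_*$ and $L=L_*$, and call every element of $\mathcal U$ admissible.

\emph{Lower bound.} Consider schemes of bounded cost for admissible partitions, along a sequence $\eps\to0$. Denote their integrated errors by $e_\eps$. For each constant $t\in[\frac12,2]$,
\begin{equation}\label{E-price}
 \liminf\,(t\eps\,\#X_\eps+e_\eps/\eps)\ge gL\sqrt t .
\end{equation}
For Theorem~\ref{T-fixed} this is Lemma~\ref{L-lower}. For Theorem~\ref{T-joint} we first extract a convergent subsequence by Lemma~\ref{L-compact}. Its limit lies in $\mathcal U$, and so has border length at least $L_*$.

Now take any sequence of designs with $N$ sensors and $Ne$ bounded. Apply \eqref{E-price} with $t=1$ and $\eps=gL/(2N)$. We get $\liminf e/\eps\ge gL/2$, that is, $\liminf Ne\ge g^2L^2/4$.

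\emph{Upper bound.} Fix $0<\lambda<1/2$. Lemma~\ref{L-upper}, applied to $u$ or to a partition of length $L_*$, provides local schemes for admissible partitions with cost at most $(1+\lambda^2)gL$. Compare this with \eqref{E-price} for $t=1\pm\lambda$, using $\sqrt{1+y}\ge1+y/2-y^2$ for $|y|\le1/2$. It follows that every limit point of $\eps\,\#X_\eps$ lies between $(\frac12-2\lambda)gL$ and $(\frac12+2\lambda)gL$. Hence, for small $\eps$, both $\eps\,\#X_\eps$ and $e_\eps/\eps$ are at most $(\frac12+3\lambda)gL$.

Given a large $N$, take $\eps=(\frac12+3\lambda)gL/N$. Then $\#X_\eps\le N$ and $Ne_\eps\le(\frac12+3\lambda)^2g^2L^2$. Since $\lambda$ is arbitrary, this proves both limits and the statements about groups.

\emph{Structure of optimal designs.} Take an asymptotically optimal sequence and put $\eps=gL/(2N)$. Its cost tends to $gL$. For Theorem~\ref{T-joint}, extract a subsequence with $u_N\to u\in\mathcal U$ by Lemma~\ref{L-compact}. Lemma~\ref{L-lower} with $\psi=1$ gives $L(u)\le L_*$, so $L(u)=L_*$.

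In both cases, apply Lemma~\ref{L-lower} with $\psi=1+\lambda\varphi$, where $\varphi$ is continuous and $|\varphi|\le1$. Subtracting the limit $gL$ of the cost, we obtain
\[
 \liminf\frac{\lambda gL}{2N}\sum_{i=1}^N\varphi(x_i)\ge g\int_\Gamma\Big(\frac{\lambda\varphi}2-\lambda^2\Big)d\Hone .
\]
Divide by $\lambda$ and let $\lambda\to0$. The resulting inequality, for $\varphi$ and for $-\varphi$, is equidistribution.
\end{proof}

Thus, to first order, the difficulty of a partition depends only on the length of its borders. The limiting optimal regions solve a soap film problem that involves neither the noise level nor the path loss exponent. For example, let $C$ be a disc to be divided into three equal areas. The least border consists of three radii at $120^\circ$ \cite{CR}. Up to rotation, the optimal regions approach the three sectors, and the sensors spread evenly along the three radii.

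\begin{remark}[Sensors kept away from the source]
Suppose that all sensors stay at distance at least $r_0>0$ from $C$. Lemma~\ref{L-reg} then applies with $r=\eps=r_0\sqrt{\theta/N}$ and $n=0$. If $e(X,u,C)=o(N^{-1/2})$ along a subsequence, (G1) gives $L(u)=0$. For a nontrivial partition, such networks therefore need at least of order $p^{-2}$ sensors to reach an error $p$. An optimal network needs of order $p^{-1}$ when $L(u)<\infty$.
\end{remark}

Our last theorem lets the number of regions vary too. Let $E(M,N)$ be the infimum of $P_e$ over placements of $N$ sensors and measurable partitions into $M$ regions of equal area.

\begin{theorem}[All numbers of regions and sensors]\label{T-all}
There is a constant $K$, depending only on $a$ and $C$, such that for all $M\ge2$ and $N\ge1$,
\[
 \frac\Delta K\le E(M,N)\le K\Delta,\qquad\text{where}\quad\Delta=\min\Big\{1,\ \frac MN,\ \sqrt{\frac M{N\ln M}}\Big\}.
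\]
\end{theorem}
\begin{proof}
In this proof constants may depend on $C$.

\emph{Lower bound.} For bounded $M$, use Theorem~\ref{T-joint} and the monotonicity of $E$ in $N$. For large $M$, tile a fixed square inside $C$ with at least $M/K$ squares $Q$ of side $\rho$, where $4A/M\le\rho^2\le K/M$. Given a design, let $n_Q$ be the number of sensors in $Q^\rho$, and put
\[
 J_Q=\sum_{x\in X}\max\{\rho,\dist(x,Q)\}^{-2}.
\]
Each sensor contributes at most $K$ to $\sum_Qn_Q$, and at most $K\rho^{-2}\ln M$ to $\sum_QJ_Q$. So at least half of the squares satisfy both $n_Q\le KN/M$ and $J_Q\le KN\ln M$. Let $Q$ be one of them.

For a small constant $c_0>0$, choose $\eps=2^{-k}\rho$ with $c_0\Delta\rho/2<\eps\le c_0\Delta\rho$. Then $\eps^2J_Q\le Kc_0^2\le\theta$ and $\eps n_Q\le Kc_0\rho$. Suppose that $e(X,u,Q)\le c_0\eps\rho$. Lemma~\ref{L-reg}, with $D=Q$ and $r=\rho$, gives a labeling $v$ with
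\[
 |Q\cap\{u\ne v\}|\le Kc_0\rho^2\le\rho^2/4,\qquad L(v;Q)\le Kc_0\rho .
\]
Each region of $u$ has area at most $\rho^2/4$, so each label of $v$ fills at most half of $Q$. By (G2),
\[
 \rho^2=\sum_j|Q\cap\{v=j\}|\le\rho\sum_j|Q\cap\{v=j\}|^{1/2}\le K\rho L(v;Q)\le Kc_0\rho^2 .
\]
This is impossible for small $c_0$. Hence $e(X,u,Q)>c_0\eps\rho$ on at least half of the squares, and summing gives $e(X,u,C)\ge\Delta/K$.

\emph{The bound $KM/N$.} Enclose $C$ in a square. Cut it into at most $\lceil\sqrt M\rceil$ vertical strips, and each strip into at most $\lceil\sqrt M\rceil$ rectangles, so that there are $M$ rectangles, each containing an area $A/M$ of $C$. Let $u$ be the induced partition. The rectangles have total perimeter at most $K\sqrt M$. By \eqref{E-crude} there is $b\le K\sqrt M$ with $\Phi_\eps(u,C)<b$ for all $\eps$. The choice $\eps=b/N$ gives at most $N$ sensors and $e\le b^2/N$.

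\emph{The bound $K\sqrt{M/(N\ln M)}$.} The bound is trivial unless $N$ is large and $M\le N\ln M$. In that case $\ln M\le2\ln N$. We keep the same partition, and use a rough estimate followed by one Gauss--Newton step, a classical device also used in \cite{Hu}.

Place at most $N/2$ sensors on a square grid of spacing $KN^{-1/2}$ that covers the $2$-neighborhood of $C$. Put $r=N^{-2/5}$. Cover $C$ by $O(N^{4/5})$ discs of radius $r$ that meet $C$ and are centered at grid points. Equip them with disc tests for $\eps=1/N$. These use $o(N)$ sensors and have total integrated failure $O(N^{-6/5})$. If none fails, the first center $c$ that answers yes satisfies $\|s-c\|\le2r$.

Use the grid sensors $x$ with $N^{-1/5}\le\|x-c\|\le1$, and put $y_x=(c-x)/\|c-x\|^2$. By symmetry under quarter turns about $c$,
\[
 \sum_xy_xy_x^T=JI,\qquad J=\frac12\sum_x\|x-c\|^{-2}\ge\frac{N\ln N}K .
\]
Define
\[
 \hat s=c+J^{-1}\sum_xy_x\big(Z_x-\ln\|c-x\|\big).
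\]
By Taylor's formula, $\ln\|s-x\|-\ln\|c-x\|$ differs from $y_x^T(s-c)$ by at most $Kr^2\|x-c\|^{-2}$. Given the disc tests, the bias of $\hat s$ is thus at most $Kr^2N^{1/5}=KN^{-3/5}$, and its total variance is $2a^2/J$. Its mean squared error is at most $\tau^2=K/(N\ln N)$.

Return the label of the rectangle containing $\hat s$, or any label if there is none. Let $d(s)$ be the depth of $s$ in its rectangle. The perimeter bound gives $|\{d<t\}|\le K\sqrt M\,t$ for all $t>0$. By Chebyshev's inequality, the integrated error is at most
\[
 KN^{-6/5}+\int_C\min\{1,\tau^2/d(s)^2\}\,ds\le KN^{-6/5}+\int_0^1\frac{K\sqrt M\,\tau}{\sqrt y}\,dy\le K\sqrt{\frac M{N\ln M}} .\qedhere
\]
\end{proof}

The theorem exhibits three regimes. While $M\ln M\le N$, there are enough sensors to line the borders, and the error has order $M/N$. Beyond that point a uniform grid attains the optimal order. The error can be made to vanish if and only if $M/\ln M=o(N)$.

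\section{Conclusion}\label{S-conc}
For a fixed number of regions and many sensors, we have answered the design question of \cite{DB09} in the classical path loss model. The sensors should be spread evenly along the borders, the borders should be as short as possible, and the error is then proportional to the squared border length divided by the number of sensors. Communication within small groups suffices. For an arbitrary number of equal-area regions we have found the order of the optimal error.

Several questions remain. We do not know the values of $\kappa$ and $\kappa_*$, or whether corrugating the border makes $\kappa_*$ strictly smaller than $\kappa$. Our results also assume independent shadowing and a near field that is small compared with the sensor spacing. They do not describe fences so dense that one of these assumptions fails.

\appendix
\section*{Appendix}
\begin{proof}[Proof of Lemma~\ref{L-cover}]
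Consider squares centered at a point of $\Gamma$, with the tangent of the covering arc as midline. By (G3), the limits in (a) and (b) hold at almost every such point. Apply Egorov's theorem to these limits, along $\rho=1/k$ and for all rational $b_1,b_2$, and then use inner regularity. We obtain finitely many disjoint compact sets $F_i\subset\Gamma$, each contained in one arc, such that
\[
 \Hone\Big(\Gamma\setminus\bigcup_iF_i\Big)\le\eta/2
\]
and each of these limits is uniform on $\bigcup_iF_i$. Monotonicity under inclusion of rectangles extends the uniformity to all $\rho\to0$ and all $b_1,b_2$.

Fix $\lambda>0$. Moving along the arc of $F_i$, select the first point of $F_i$. Then repeatedly select the first point of $F_i$ that lies an arc length of at least $(1+\lambda)\rho$ beyond the previous one. The subarcs of length $(1+\lambda)\rho$ that start at the selected points cover $F_i$. Hence at least $\Hone(F_i)/((1+\lambda)\rho)$ points are selected. Let $\cQ_\rho$ consist of the squares centered at all selected points. They lie in $C$ for small $\rho$, and they satisfy (a) and (b).

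If two of the squares meet, their centers are within distance $2\rho$. For small $\rho$ the centers then belong to the same $F_i$. Since its arc is a $C^1$ graph, they are joined by a subarc of length $O(\rho)$, along which the tangent turns by $o(1)$. Project onto the tangent at one center. The centers project to points at least $(1+\lambda-o(1))\rho$ apart, while each square projects to an interval of length $(1+o(1))\rho$. This is a contradiction for small $\rho$, so the squares are disjoint.

By (b) and disjointness, the squares contain a length at least $(L(u)-\eta/2)/(1+\lambda)-o(1)$ of $\Gamma$. This gives (c) if $\lambda$ is small. The same two facts give $\rho\,\#\cQ_\rho\le L(u)+o(1)$.

Finally, a square that meets a disc of radius $t\ge\rho$ has its center in the concentric disc of radius $2t$. On each of the finitely many arcs, the points in that disc lie in a subarc of length $O(t)$. The selected points are at least $\rho$ apart in arc length, which proves (d).
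\end{proof}

\end{document}
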